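# Smooth Imitation without Contraction: Optimal Horizon Dependence for Online Sequence Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth online predictor trades a context-dependent loss against the distance from each action to a regularizer applied to the previous action. Horizon-free guarantees for smooth imitation learning have relied on strict contraction. We determine the best guarantee when the regularizer is only non-expansive, comparing the predictor's cost with that of any demonstrated trajectory. In dimension $d\ge5$, for horizons $T$ above a fixed power of $d$, the optimal factor is $\Theta(d\log^{3/2}T)$. A stochastic policy attains it for arbitrary losses, and the lower bound already holds for one fixed linear constraint. For deterministic policies and convex losses the optimal factor is $\Theta(\sqrt T)$, so randomization improves the dependence on the horizon exponentially. For affine regularizers and convex losses, a deterministic policy attains $O(d)$ at every horizon.

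## 1 Introduction

A recurrent policy is fitted on the states of an expert and then run on its own states. If it does not forget its errors, one early mistake can affect the whole trajectory. At run time, however, the context often carries some information about which actions are acceptable. In camera planning, for example, player detections show which poses keep the play in frame. The predictor should use this information while staying close to the learned smooth behavior.

Le, Kang, Yue and Carr (2016) formalized smooth imitation learning with exogenous contexts. Their policies balance a context-driven target against a regularizer $h(a_{t-1})$. Their improvement bound is horizon-free for policies that contract in the previous action, and carries a factor $T$ for policies that are merely non-expansive. They also argue that deterministic policies lose nothing against stochastic ones in the non-expansive case.

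That case includes holding the previous action, integrating a velocity, and undamped oscillation. We ask how much the horizon must cost there, for any policy, and whether determinism is free. We measure this by a competitive ratio and obtain three answers.

- **Stochastic policies.** An algorithm that we call RELAY has ratio $O(d\log^{3/2}T)$ for all non-expansive regularizers and all losses, convex or not. We prove a matching lower bound.
- **Deterministic policies.** For convex losses the optimal ratio is $\Theta(\sqrt T)$ in every dimension $d\ge5$.
- **Affine regularizers.** For convex losses a deterministic policy has ratio $O(d)$ for all $T$. No horizon-free ratio has smaller order.

As a consequence, the supervised error of any non-expansive policy, measured on the expert's own states, controls the closed-loop cost of its corrected version up to a factor $O(d\log^{3/2}T)$.

## 2 Problem Formulation

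Actions lie in $\mathbb R^d$ with the Euclidean norm. The horizon $T$ and the initial action $a_0$ are known. In round $t$ the context reveals a *regularizer* $h_t:\mathbb R^d\to\mathbb R^d$ and a lower semicontinuous *loss* $\ell_t:\mathbb R^d\to[0,\infty]$, not identically infinite. The policy then chooses $a_t$. Its cost is
$$\mathrm{cost}(a)=\sum_{t=1}^T\Big(\ell_t(a_t)+\|a_t-h_t(a_{t-1})\|\Big).$$
A *constraint* is a loss that is $0$ on a closed set $K_t$ and $\infty$ elsewhere. As in Le et al., contexts are exogenous: the sequence $(h_t,\ell_t)$ is arbitrary but does not react to the policy's random choices.

**Condition 1 (Non-expansiveness).** $\|h_t(a)-h_t(a')\|\le\|a-a'\|$ for all $t,a,a'$.

We assume Condition 1 throughout. The letters $c,C$ denote positive absolute constants.

**Definition 2.1.** A policy is *$\rho$-competitive* on a class of instances if $\mathbb E\,\mathrm{cost}(a)\le\rho\,\mathrm{cost}(a^*)$ for every instance in the class and every trajectory $a^*$ with $a^*_0=a_0$.

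**Example 2.1 (First-order smoothness).** For $h_t(a)=a$, the cost is loss plus path length.

**Example 2.2 (Correcting a learned policy).** Let $\pi$ be a learned policy, let $x_t$ be the context, and put $h_t=\pi(x_t,\cdot)$. The predictor pays for its corrections to $\pi$. For a demonstration $a^*$, the corresponding term is the one-step regression error of $\pi$ on the expert's states.

## 3 Related Work

Iterative reductions such as SEARN and DAgger control distribution shift by retraining on the learner's states (Daumé et al., 2009; Ross et al., 2011). With continuous actions, offline imitation can amplify errors exponentially (Simchowitz et al., 2025). We keep the learned model fixed and ask what can be recovered at run time.

**Chasing Convex Sets.** Example 2.1 with convex constraints is convex body chasing (Friedman & Linial, 1993). Argue et al. (2020) obtained ratio $O(d)$, Sellke (2020) obtained ratio $d$, and Christianson (2026) proved an $\Omega(d)$ lower bound. Shi et al. (2020) treat linear autoregressive regularizers with squared distances and strongly convex losses. The closest model to ours is that of Bubeck, Buchbinder, Coester and Sellke (2021), who transform the space between requests. They show that non-expansive transformations rule out any horizon-free ratio for convex bodies.

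**Metrical Task Systems.** Example 2.1 with arbitrary losses is a metrical task system. On $n$ points the randomized ratio is $O(\log^2n)$ (Bubeck, Cohen, Lee & Lee, 2019), and this is tight for some metrics (Bubeck, Coester & Rabani, 2023). Discretization gives $O(d^2\log^2T)$ when $h_t$ is the identity. That approach uses a fixed tree embedding, which a general $h_t$ does not preserve.

**Relation to This Paper.** Our upper bound improves on this even for the identity, and is optimal in both parameters. We borrow the following ideas.

- Hierarchical mixing with shifted exponential weights comes from work on task systems (Bartal et al., 1997; Bubeck, Cohen, Lee & Lee, 2019).
- A short curve is nearly straight at most scales (Jones, 1990). We prove a version for a curve that is deformed while it is being traversed.
- Our stochastic lower bound adapts the recursive random race of Bubeck, Coester and Rabani to small Euclidean angles and many branches.
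- Our affine policy is Sellke's functional Steiner point. The new ingredient is its behavior under contractions.

## 4 The RELAY Algorithm

RELAY follows the unknown comparator at all scales at once. At each scale it extrapolates a straight track and hedges among finer runs that stay near the track. Switching between these runs costs roughly the width of the track, which is usually much less than its length.

**Reduction to Constraints.** We use the standard epigraph lifting. Append a coordinate $z$, map $(a,z)$ to $(h_t(a),0)$, and impose $z\ge\ell_t(a)$. This does not increase the optimal cost, and a policy's original cost is at most $\sqrt2$ times its lifted cost. Convexity and affinity are preserved. In this section $d$ is the lifted dimension.

Split each round into two *steps*, $(\mathbb R^d,h_t)$ and then $(K_t,\mathrm{id})$. Relabel the steps as $(K_t,g_t)$ for $t\le2T$. Going from $b$ at time $t$ to $b'$ at time $t+1$ has *price*
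$$c_t(b,b')=\min_{y\in K_t}\big(\|b-y\|+\|g_t(y)-b'\|\big).$$
By Condition 1, playing the minimizers of the even steps costs at most the total price.

For finitely supported distributions, let $c_t(\mu,\mu')$ be the least expected price over couplings. It is jointly convex, and $c_t(\mu,\mu')\le W_1(\mu,\mu'')+c_t(\mu'',\mu')$, where $W_1$ is the Wasserstein distance. It suffices to produce distributions online and sample along optimal couplings. The *drift* of a point $x$ placed at time $s$ is $x(t)=g_{t-1}\circ\dots\circ g_s(x)$.

**Plans.** Put $L=\lceil\log_2(24T)\rceil$, $U=2^L$, $k_0=3^{18}$ and $\lambda=C_0d\sqrt L$. A *plan* $(s,\tau,\nu,x,k)$ consists of:

- a start time $s$ and a point $x$ placed at that time;
- a budget $\tau\in[1,U]$ and an integer width $k\in[k_0,3k_0\sqrt L]$;
- velocities $\nu(t)$ of norm at most $3$, each known before step $t$.

Its *track*, *radius* and *overhead* are
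$$\gamma(u,t)=x(t)+u\,\nu(t),\qquad r=\frac{k\tau}{\sqrt L},\qquad w=\frac{200\,d\,r\log k}{\lambda}.$$
Since $w/r=200\log k/(C_0\sqrt L)$ and $r\le3k_0\tau$, a large absolute constant $C_0$ ensures
$$w\le\min\{r/100,\ \tau/10\},\qquad \log(1+L)\le\lambda/100.\tag{1}$$

Running a plan produces an end time $e$ and, for $s\le t\le e$, a distribution $\mu_t$ and a *progress* value $u_t$.

**Candidates.** A plan with $\tau\ge3$ simulates *candidates*. Each runs two child plans in succession, whose quantities carry indices 1 and 2:
$$(s,\tau_1,\nu,x_1,k_1),\qquad (e_1,\tau_2,\nu_2,x_2,k_2),$$
$$\tau_1=\tau/2,\qquad\tau_2=\tau/2-w_1,\qquad\nu_2(t)=\frac{x_2(t)-x_1(t)}{\tau_1}.$$
By (1), $0.45\tau\le\tau_i\le\tau/2$. Fix a maximal $1$-separated set $\mathcal G\subset\mathbb R^d$. The choices $(x_i,k_i)$ are *admissible* if
$$x_i\in\tfrac{\tau_i}{\sqrt L}\mathcal G,\quad r_i\le0.9r,\quad\|x_1-x\|\le r,\quad\|x_2-\gamma(\tau/2,e_1)\|\le r,\quad\|\nu_2(e_1)\|\le3.$$
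Then $k_i\le3k$, and by volume each child has at most $3k(1+6k)^d\le k^{4d}$ admissible choices. A candidate is a pair of ranks in these two lists, so there are $N=k^{8d}$ candidates. The second list is known at time $e_1$, when it is needed.

A candidate has a distribution and a value $v_t$. They are $(\delta_x,0)$ at time $s$, and afterwards
$$\begin{cases}\big(\mu^1_t,\ u^1_t+r/\lambda\big),&s<t\le e_1,\\[2pt] \big(\mu^2_t,\ \tau/2+w_1+u^2_t+2r/\lambda\big),&e_1<t\le e_2.\end{cases}\tag{2}$$
It *dies* at the first time $t$ when (2) is undefined, or when its distribution is not supported within $0.95r$ of $\gamma(v_t,t)$. From then on $v_t=\infty$.

**Weights.** For $v\in[0,\infty]^N$ with a finite entry, define
$$p_i(v)=\frac1N\Big[\big(1+\tfrac1L\big)\exp\big(\tfrac\lambda r(m(v)-v_i)\big)-\tfrac1L\Big]_+,$$
where $m(v)$ is the unique number for which these weights sum to one. It is nondecreasing in $v$, and $m(0)=0$.

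> **Algorithm 1: RELAY$(s,\tau,\nu,x,k)$**
>
> 1. Set $\mu_s=\delta_x$ and $u_s=0$.
> 2. **If $\tau<3$ (a leaf):** when $s\le2T$, $r\ge4\tau$, and some $y\in K_s$ has $\|y-x\|\le\tau$, set $\mu_{s+1}=\delta_{g_s(y)}$ and $u_{s+1}=\tau$, and end at $s+1$. Otherwise end at $s$.
> 3. **Else, for $t=s,s+1,\dots$:**
>    - If $t=2T+1$, end at $t$. Otherwise give step $t$ to all candidates.
>    - If none is alive at time $t+1$, end at $t$.
>    - Set $u_{t+1}=m(v_{t+1})$. Let $\mu_{t+1}$ be the mixture of the candidates' distributions with weights $p(v_{t+1})$.

The final policy runs a *root plan*, with $s=1$, $\tau=U$, $\nu=0$, $x=a_0$ and the largest allowed width. It selects the unit of length by doubling.

## 5 Theoretical Results

Appendix A contains the proofs.

### 5.1 The Optimal Stochastic Guarantee

The first lemma says that every run is cheap. The second says that the root run lasts as long as some comparator is cheap.

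**Lemma 5.1.** In every run, $u_t$ is nondecreasing and at most $\tau+w$, the distribution $\mu_t$ is supported within $r$ of $\gamma(u_t,t)$, and
$$c_t(\mu_t,\mu_{t+1})\le33L\lambda\,(u_{t+1}-u_t).$$

**Lemma 5.2.** If the first $n$ steps can be served from $a_0$ at total price at most $U/12$, then the root run ends after time $n$.

**Theorem 5.3 (Upper Bound).** For all $d$ and $T$, some stochastic policy is $Cd\log^{3/2}(2T)$-competitive on all instances satisfying Condition 1.

Taking the demonstration as the comparator in Example 2.2 gives a reduction with no distribution shift on its right-hand side.

**Corollary 5.4.** If $\pi$ is non-expansive in the previous action, its corrected roll-out satisfies, for every demonstration $a^*$ starting at $a_0$,
$$\mathbb E\,\mathrm{cost}(a)\le Cd\log^{3/2}(2T)\sum_{t=1}^T\Big(\ell_t(a_t^*)+\|a_t^*-\pi(x_t,a_{t-1}^*)\|\Big).$$

Without correction the factor can be $T$. Take $\pi(x,a)=a$, $a_0=0$, $a_t^*=1$ and $\ell_t(a)=|a-1|$.

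**Theorem 5.5 (Lower Bound).** Let $d\ge4$ and $T\ge d^C$. Every stochastic policy has ratio at least $cd\log^{3/2}T$ on each of these classes:

- (a) every $h_t$ is the identity, and the constraints are finite sets;
- (b) the $h_t$ are non-expansive, and every constraint is the same hyperplane.

### 5.2 The Cost of Determinism

**Theorem 5.6.** For convex losses, some deterministic policy is $\sqrt{2T}$-competitive. For $d\ge5$, every deterministic policy has ratio at least $\frac12\sqrt{T-1}$, even when every constraint is the same hyperplane.

*Remark.* Lemma 5.2 of Le et al. states that, for non-expansive policies, deterministic interpolation reproduces the mean roll-out of stochastic interpolation. This holds for affine policies but fails in general. Suppose two policies output $0$ and $2$ in the first round, and both apply $a\mapsto|a-1|$ in the second. Their average outputs $0$ in the second round, whereas their stochastic mixture always outputs $1$. Theorems 5.3 and 5.6 show that no other derandomization preserves the competitive ratio either.

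### 5.3 Affine Regularizers

Write $\mathbb E_S$ and $\mathbb E_B$ for uniform averages over the unit sphere and the closed unit ball. For a function $\psi$ on the ball, put
$$\mathrm{St}(\psi)=d\,\mathbb E_S[\theta\,\psi(\theta)],\qquad M(\psi)=\mathbb E_S\,\psi(\theta).$$

**Lemma 5.7.** If $\psi$ is bounded, convex and lower semicontinuous, and the matrix $A$ has $\|A\|\le1$, then
$$\|\mathrm{St}(\psi\circ A^\top)-A\,\mathrm{St}(\psi)\|\le d\,\big(M(\psi)-M(\psi\circ A^\top)\big).$$

**Theorem 5.8 (Horizon-Free Guarantee).** Suppose every $h_t$ is affine. Without knowing $T$, a deterministic policy can be $d$-competitive for convex constraints and $\sqrt2(d+1)$-competitive for convex losses.

Theorem 1 of Christianson (2026) states that, for $d\ge2$, every convex body chasing algorithm has ratio at least $cd$. So the order in Theorem 5.8 is optimal among horizon-free ratios.

## 6 Conclusion

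Without contraction, the optimal dependence on the horizon is $\log^{3/2}T$ for stochastic policies. For convex losses it is $\sqrt T$ for deterministic policies, and it disappears for affine regularizers. These results require the loss to be observed at run time, and they concern the Euclidean norm. RELAY is not computationally efficient. An efficient policy with the same ratio, and the exact stochastic ratio for $T<d^C$, remain open.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 5.1: every run is cheap

**Properties of the weights.** Let $v\le v'$, with weights $p,p'$, normalizers $m,m'$, and $\Delta=m'-m$. The definition of the weights and (1) give
$$m\le v_i+\tfrac r\lambda\log N\le v_i+\tfrac r{100}\ \text{ for all }i,\qquad v_i\le m+\tfrac r{100}\ \text{ if }p_i>0.\tag{3}$$
Put $q_i=p_i+\frac1{LN}$ and $q_i'=p_i'+\frac1{LN}$. On the support of $p'$,
$$p_i'-p_i\le q_i'\log(q_i'/q_i)\le q_i'\,\tfrac\lambda r\big(\Delta-(v_i'-v_i)\big).$$
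Over this support, the left sides have nonnegative sum, and $\sum q_i'\le1+1/L$. Hence
$$\sum_{i:\,p_i'>0}p_i'(v_i'-v_i)\le(1+\tfrac1L)\Delta,\qquad\mathrm{TV}(p,p')\le2\lambda\Delta/r.\tag{4}$$

**Induction.** Let $\rho_0=5\lambda$ and $\rho_j=(1+1/L)\rho_{j-1}+7\lambda$, so that $\rho_L\le33L\lambda$. We prove the lemma with rate $\rho_j$ for plans with $\tau\le2^j$.

A leaf that serves its step pays at most $\tau$, gains progress $\tau$, and lands within $\tau+3\tau\le r$ of its track. Now consider a plan with $\tau\ge3$.

*Progress.* We have $r_i\le0.9r$ and $\log k_i\le\log(3k)\le\frac{19}{18}\log k$, so $w_i\le0.95w$. Also $2+\log N\le10d\log k$. Therefore
$$w_i+(2+\log N)\,r/\lambda\le w.\tag{5}$$
By induction the values (2) are nondecreasing and at most $\tau+\max_iw_i+2r/\lambda$. So $u_t$ is nondecreasing, and (3) and (5) give $u_t\le\tau+w$.

*Support.* By (3), a candidate of positive weight lies within $0.95r+3r/100\le r$ of $\gamma(u_t,t)$.

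*Price of a candidate.* We claim that a candidate alive at time $t+1$ pays at most $\rho_{j-1}(v_{t+1}-v_t)$ in step $t$. Within a child's run this is the induction hypothesis. Entering the first child adds at most $r$ to the price and adds $r/\lambda$ to the value.

At $t=e_1$ we have $v_t\le\tau/2+r$. Moving to $x_2$ therefore adds at most
$$2r+3|v_t-\tau/2|\le5r+3(\tau/2-v_t)_+$$
to the price. Meanwhile $v_{t+1}-v_t\ge(\tau/2-v_t)_++r/\lambda+u^2_{t+1}$. Since $\rho_{j-1}\ge5\lambda$, the claim follows.

*Price of the mixture.* Let $\Delta=u_{t+1}-u_t$. First change the weights from $p(v_t)$ to $p(v_{t+1})$, keeping the time-$t$ distributions. Every candidate involved is alive at time $t$. By (3), its value at that time lies in $[u_t-r/100,\,u_{t+1}+r/100]$. The union of their supports thus has diameter at most $2r+3\Delta$. By (4) and $\mathrm{TV}\le1$, the change costs at most $4\lambda\Delta+3\Delta\le7\lambda\Delta$.

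Then let each candidate serve the step. By (4) this costs at most $(1+1/L)\rho_{j-1}\Delta$. The total is at most $\rho_j\Delta$. ∎

### A.2 Proof of Lemma 5.2: the root run lasts

**Waypoints.** Take $y_t\in K_t$ for $t\le n$, with $b_1=a_0$, $b_{t+1}=g_t(y_t)$ and $\sum_t\|y_t-b_t\|\le U/12$. Cut each segment $[b_t,y_t]$ into $\lfloor\|y_t-b_t\|\rfloor+1$ equal pieces. The far endpoints of these pieces are *waypoints* born at time $t$.

List them in order as $z_1,\dots,z_{n^*}$, so $n^*\le U/12+2T\le U/6$. Let $z_0=a_0$ be born at time $1$. For $i>n^*$, let $z_i=b_{n+1}$ be born at time $n+1$. Write $\theta_i$ for the birth time of $z_i$. Two facts are immediate:

- $\|z_{i+1}(t)-z_i(t)\|\le1$ for $t\ge\theta_{i+1}$;
- if $\theta_{i+1}\ne\theta_i$, then $\theta_{i+1}=\theta_i+1$ and $z_i\in K_{\theta_i}$.

**A tree of plans that follows the waypoints.** We build a binary tree of plans from left to right, with leaves numbered $0,1,\dots$. A node whose first leaf is $i$ will start at a time $s\ge\theta_i$. Its point $x$ is a grid point within $\tau/\sqrt L$ of $z_i(s)$, except that the root uses $a_0$. Budgets, velocities and start times are those of Section 4.

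A leaf gets width $\lceil k_0\sqrt L\rceil$. By the second fact, leaf $i$ ends no earlier than $\theta_{i+1}$.

At an internal node, build the first child and then the second. Their runs do not depend on the node's own width, so we choose it afterwards. Put
$$\beta=\max_{e_1\le t\le e_2}\|\nu_2(t)-\nu(t)\|.$$
The first child has at most $\tau_1$ leaves, so $\|\nu_2(t)\|\le1+2/\sqrt L\le3$, and $\beta\le6$. Let $k$ be the least integer that is at least $k_0$ and satisfies $0.9k\ge\frac12\max_ik_i+2+2\sqrt L\,\beta$. Then
$$0.9r\ge\max_ir_i+\frac{2\tau}{\sqrt L}+2\tau\beta,\qquad k\le\tfrac59\max_ik_i+k_0+3\sqrt L\,\beta.\tag{6}$$
The second inequality gives $k\le3k_0\sqrt L$ by induction.

We have $\|x_1(t)-x(t)\|\le2\tau/\sqrt L$, and the second child's track is $x_1(t)+(\tau/2+u)\nu_2(t)$. So (6) makes both children admissible. By Lemma 5.1, for $s<t\le e_2$ this candidate lies within
$$\max_ir_i+\frac{2\tau}{\sqrt L}+2\tau\beta+3\Big(w_1+\frac{2r}\lambda\Big)\le0.93r$$
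of $\gamma(v_t,t)$, where we used (1), (5) and (6). It is therefore alive through time $e_2$, and the node ends no earlier than $e_2$. This also maintains the condition on start times.

The first inequality of (6) persists for larger widths. So the actual root run, which uses the largest width, also ends no earlier than the last leaf. It remains to show that the tree has more than $n^*$ leaves.

**The waypoints are nearly straight at most nodes.** Index the quantities of a node by $J$, and call its children $J_1,J_2$. The depth is at most $L$, so $\sum_J\tau_J\le(L+1)U$. We claim that
$$\sum_{J\text{ internal}}\tau_J\beta_J^{3/2}\le CL^{1/4}U.\tag{7}$$

If $J$ has leaves $i,\dots,i'-1$, let $X_J(t)=z_{i'}(t)-z_i(t)$ for $t\ge e_J$. Define
$$E_J=\|X_J(e_J)\|^2/\tau_J,\qquad D_J=E_{J_1}+E_{J_2}-E_J.$$
Distances between drifting points do not increase, and $\tau_J\ge\tau_{J_1}+\tau_{J_2}$. Cauchy–Schwarz thus gives $D_J\ge0$. Telescoping gives $\sum_JD_J\le\sum_{\text{leaves}}E_J\le U$.

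The nodes on the leftmost path contribute at most $CU$ to (7). For any other internal node $J$, let $Q$ be the lowest ancestor having $J$ in its right subtree, and let $H=Q_1$. The velocity of $J$ is within $2/\sqrt L$ of $X_H(t)/\tau_H$. The velocity of $J_2$ is within $2/\sqrt L$ of $X_{J_1}(t)/\tau_{J_1}$. Hence $\beta_J\le\beta_J^*+4/\sqrt L$, where
$$\beta^*_J=\max_{e_{J_1}\le t\le e_{J_2}}\Big\|\frac{X_H(t)}{\tau_H}-\frac{X_{J_1}(t)}{\tau_{J_1}}\Big\|.$$

Fix a maximizing $t$, and note that $e_H\le e_{J_1}\le t\le e_Q$. Let $B$ range over the right children of the nodes on the path from $J$ to $Q_2$. The nodes $H$, $J_1$ and these $B$ partition the leaves of $Q$. Also $X_H+X_{J_1}$ is a difference of two waypoints, so its norm does not increase after time $t$. The triangle inequality and Cauchy–Schwarz give
$$E_Q\le\frac{\|X_H(t)+X_{J_1}(t)\|^2}{\tau_H+\tau_{J_1}}+\sum_BE_B.$$
Now apply the identity
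$$\frac{\|X\|^2}a+\frac{\|Y\|^2}b-\frac{\|X+Y\|^2}{a+b}=\frac{ab}{a+b}\Big\|\frac Xa-\frac Yb\Big\|^2$$
with $a=\tau_H\ge b=\tau_J/2$. We obtain
$$\frac{\tau_J}4(\beta_J^*)^2\le E_H+E_{J_1}+\sum_BE_B-E_Q=\sum_{I\text{ on the path from }J\text{ to }Q}D_I.$$
Consequently $\tau_J(\beta^*_J)^{3/2}\le C\tau_J^{1/4}\sum_ID_I^{3/4}$.

A fixed $I$ appears only for nodes $J$ on the leftmost paths starting at $I$ and at $I_2$. Budgets halve along these paths. Summing the geometric series and applying Hölder's inequality,
$$\sum_J\tau_J(\beta_J^*)^{3/2}\le C\sum_I\tau_I^{1/4}D_I^{3/4}\le C\big((L+1)U\big)^{1/4}U^{3/4}.$$
The rounding terms contribute at most $C(L+1)U L^{-3/4}$. This proves (7).

**The total overhead is small.** Consider the norm $[f]=(\sum_J\tau_J|f_J|^{3/2})^{2/3}$. Children have budget at least $0.45\tau_J$, so the function $J\mapsto\frac59\max_ik_{J_i}$ has norm at most $\frac59(0.45)^{-2/3}[k]\le0.95[k]$.

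By (7), the terms $k_0+3\sqrt L\beta_J$ have norm at most $C(LU)^{2/3}$. So do the leaf widths, since leaf budgets sum to at most $U$. Minkowski's inequality applied to (6) gives $\sum_J\tau_Jk_J^{3/2}\le CLU$, with $C$ independent of $C_0$. As $\log k\le\sqrt k$,
$$\sum_Jw_J\le\frac{200}{C_0L}\sum_J\tau_Jk_J^{3/2}\le\frac U2$$
for large $C_0$.

The leaf budgets sum to $U-\sum_{J\text{ internal}}w_{J_1}\ge U/2$, and each is less than $3$. So there are more than $U/6\ge n^*$ leaves. The last one ends no earlier than $\theta_{n^*+1}=n+1$. ∎

### A.3 Proof of Theorem 5.3: the upper bound

Let $O_t$ be the least total price of the first $t$ steps. It is attained by compactness and is known at step $t$. While $O_t=0$, follow the drift of $a_0$. Otherwise follow the root run, simulated from time 1, whose unit of length is the least $2^i$, $i\in\mathbb Z$, with $O_t\le2^iU/12$. By Lemma 5.2, this run serves step $t$.

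By Lemma 5.1, the run has total price at most $CL\lambda\,2^iU$ and stays within $3k_02^iU$ of the drift of $a_0$. Switching to it from a smaller unit costs at most $6k_02^iU$. The last unit satisfies $2^iU<24\,O_{2T}$. Summing over units bounds the expected price by $CL\lambda\,O_{2T}=CdL^{3/2}O_{2T}$, and $O_{2T}\le\mathrm{cost}(a^*)$. ∎

### A.4 Proof of Theorem 5.5: the lower bound

Notation is local to this section. Let $m=d-3$, let $L\ge1$ be an integer, and put $\omega=1/(100\sqrt L)$ and $R=\omega/40$. Work in $\mathbb R^{m+2}$ with a unit vector $\mathbf e$.

Choose unit vectors $f_\sigma\perp\mathbf e$, for $\sigma\in\{\pm1\}^m$, at mutual distances at least $1/2$. To obtain them, lift a maximal $1/2$-separated subset of the unit ball of $\mathbb R^m$ to a hemisphere. Define
$$G_0=1,\qquad G_j=G_{j-1}+\tfrac1{2000}\min\big\{G_{j-1},\sqrt{mRG_{j-1}}\big\}.$$

**Gadgets.** A *level-$j$ gadget* is a random sequence of finite sets $S_0=\{0\},S_1,\dots,S_N=\{\mathbf e\}$, where $N$ is a bounded stopping time. It carries adapted potentials $\Phi_t:S_t\to\mathbb R$ and an adapted clock $\kappa_t$, with $\Phi_0=\kappa_0=0$ and $\Phi_N=\kappa_N$. We require five properties.

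1. Each $\Phi_t$ is 1-Lipschitz. For $x\in S_t$ there is a variable $\xi_t(x)\in[-R,R]$, of mean zero given the past, such that $\Phi_{t+1}(x')\le\Phi_t(x)+\|x'-x\|+\xi_t(x)$ for all $x'\in S_{t+1}$.
2. $|\Phi_t-\kappa_t|\le R$ and $0\le\kappa_{t+1}-\kappa_t\le R$. Any $2000^j$ consecutive steps raise the clock by at least $R/4$.
3. All sets lie in the cone $\{s\mathbf e+z:0\le s\le1,\ \|z\|\le\omega s\}$.
4. $\mathbb E\exp(-\theta(\kappa_N-G_j))\le\exp(\theta^2RG_j)$ for all $\theta\ge0$.
5. The shortest path visiting $S_0,\dots,S_N$ in order has expected length at most $(1+5\omega^2)^j$.

At level 0, one point moves from $0$ to $\mathbf e$ in $\lceil1/R\rceil$ equal steps, and $\Phi=\kappa$ is the distance traveled.

A gadget can be *prolonged* by alternating the sets $\{(1-R)\mathbf e\}$ and $\{\mathbf e\}$, with $\Phi=\kappa$ rising by $R$ per step. This preserves properties 1–3. To *place* a gadget on a segment, apply a similarity taking $0,\mathbf e$ to the endpoints, and multiply $\Phi,\kappa,\xi$ by the segment's length.

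**Construction of level $j$.** Write $G=G_{j-1}$ and $B=\lfloor G/(100R)\rfloor\ge G/(200R)$. Put
$$P_\sigma=0.51\,\mathbf e+\tfrac\omega4f_\sigma,\qquad Q_\sigma=0.52\,\mathbf e+\tfrac\omega4f_\sigma.$$
There are five stages, which use independent copies of the level-$(j-1)$ gadget. Potentials and clocks continue from the values already reached.

- *Lead-in.* Run a copy on $[0,\mathbf e/2]$.
- *Fork.* Run a single copy simultaneously on all segments $[\mathbf e/2,P_\sigma]$, presenting the union of its images.
- *Race.* Place an independent prolonged copy on each $[P_\sigma,Q_\sigma]$, with scaled potential $\Phi^\sigma$ and clock $\kappa^\sigma$. Present the union of their current sets. On branch $\sigma$ put $\Phi=\Phi^\sigma+M^\sigma$, where initially $M^\sigma=0$. Play $B$ rounds, cycling through the coordinates $l\in\{1,\dots,m\}$. A round opens with a step that keeps the sets fixed, draws a fair sign $\epsilon$, adds $\epsilon\sigma_lR/4$ to each $M^\sigma$, and adds $R/4$ to $\kappa$. Then all copies with $Y^\sigma:=\kappa^\sigma+M^\sigma-\kappa<0$ advance together, one step at a time, until no such copy remains.
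- *Finish.* In one step, discard all branches except one that maximizes $M^\sigma$, breaking ties in a fixed order. Use $\kappa^\sigma+M^\sigma$ as the clock from now on. Run the survivor until its original copy is complete and it stands at $Q_\sigma$.
- *Return.* Run a copy on $[Q_\sigma,\mathbf e]$.

The survivor's four segments have lengths $\alpha_i\ge1/100$, with $1\le\sum\alpha_i\le1+4\omega^2$ and $\sum\alpha_i^2\le1/2$.

**Property 3.** This is immediate for the lead-in. Every other segment lies within $\omega/4$ of the axis and starts at axial coordinate at least $1/2$. Consider a point of its copy, attached to the point of the segment with axial coordinate $s$. Its distance from $s\mathbf e$ is at most $\omega/4+\omega(s-1/2+\omega/4)\le\omega s$.

**Property 2.** Outside the race the bounds are inherited. An opening step changes $Y^\sigma$ by $0$ or $-R/2$, and an advance raises it by at most $R/100$. So $Y^\sigma\in[-R/2,R/100]$ always, and $Y^\sigma\ge0$ at the end of a round. This gives the first two bounds, including at the discarding step.

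A round lasts at most $1+200\cdot2000^{j-1}$ steps. Any $2000^j$ consecutive steps contain $400\cdot2000^{j-1}$ consecutive steps of one stage. In the race these include an opening step. In any other stage they raise the clock by at least $R/4$, by induction.

**Property 1.** The fork's segments meet at angles at least $6\omega\ge4\arcsin\omega$. By property 3, the images of two points on different branches subtend at least the same angle at $\mathbf e/2$ as their images on one branch. They are therefore at least as far apart, and property 1 passes to the fork.

Within one branch of the race, the property is inherited. A paused copy uses $\xi=0$, and an opening step uses $\xi=\epsilon\sigma_lR/4$. Different branches are at distance at least $\omega/8-2\omega/100\ge4R$. By property 2, $\Phi_{t+1}(x')-\Phi_t(x)-\xi_t(x)\le4R$, and $\Phi_t$ varies by at most $2R$. So the property also holds across branches, and at the discarding step with $\xi=0$. The remaining steps run a single copy.

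**Property 4.** The survivor's final offset is $X=\frac R4\sum_l|W_l|$, where $W_l$ is the sum of the signs drawn for coordinate $l$. A sum of $b$ fair signs has expected absolute value at least $\sqrt{b/3}$, by Hölder's inequality and its fourth moment. Hence
$$\mathbb EX\ge\tfrac R{10}\min\{B,\sqrt{mB}\}\ge G_j-G.$$
Applying $\exp(-y)\le1-y+y^2/2$, for $y\ge0$, to each independent summand gives
$$\mathbb E\exp(-\theta(X-\mathbb EX))\le\exp(\theta^2BR^2/32).$$

The survivor is selected by the signs alone. So the unscaled final clocks $\kappa^{(i)}$ of its four original copies are independent of each other and of $X$. Also $\kappa_N\ge\sum\alpha_i\kappa^{(i)}+X$. Therefore
$$\mathbb E\exp(-\theta(\kappa_N-G_j))\le\exp\big(\theta^2RG/2+\theta^2BR^2/32\big)\le\exp(\theta^2RG_j).$$

**Property 5.** During the race, a copy advances only when its unscaled clock is below $50BR\le G/2$. Put $Z=G/2-\kappa^{(3)}$, where the third copy is the survivor's race copy. Its prolongation has unscaled length at most $Z_++2R\,\mathbf 1\{Z>0\}\le6R\exp(Z/(4R))$. Property 4 at level $j-1$, with $\theta=1/(4R)$, bounds the expectation by
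$$6R\exp(-G/(16R))\le96R^2\le\omega^2.$$
Following shortest paths through the survivor's copies thus has expected length at most $(1+4\omega^2)(1+5\omega^2)^{j-1}+\omega^2\le(1+5\omega^2)^j$.

**Part (a).** Present the level-$L$ gadget as constraints, with $a_0=0$. Summing property 1 shows that every online policy pays at least $\mathbb E\kappa_N$ in expectation. Letting $\theta\to0$ in property 4 gives $\mathbb E\kappa_N\ge G_L$. By property 5, the expected optimal cost is at most $2$.

While $G_j<mR$, it grows geometrically. Afterwards $\sqrt{G_j}$ grows by at least $c\sqrt{mR}$ per level. So for $L\ge C\log(2m)$,
$$G_L\ge c\,mRL^2\ge c'dL^{3/2}.$$

The maximal number of steps satisfies $N_j\le4N_{j-1}+201\cdot2000^{j-1}B+2$. Here $B\le40\sqrt L\,2^j$, because $G_j\le2^j$. Thus $N_L\le C^L$. When $T\ge d^C$, we can take $L$ proportional to $\log T$ with $L\ge C\log(2m)$ and $(N_L+1)^2\le T$. Padding the sequence with $\{\mathbf e\}$ proves (a).

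**Part (b).** Pad the gadget to $q=N_L+1$ sets $S_0,\dots,S_{q-1}$. In $\mathbb R^{m+2}\times\mathbb R$, always require the last coordinate to be $0$. Replace each $S_i$ by a block of $q$ rounds with the non-expansive regularizer
$$h(y,z)=\Big(\sqrt{1-q^{-2}}\;y,\ \ \mathrm{dist}(y,S_i)/q\Big).$$
Use the identity in any remaining rounds. A comparator can enter each block at a point of $S_i$ and stay there until the block's last round. All sets have norm at most $2$, so it pays at most $2$ more than in (a).

Suppose a policy plays $(y_t,0)$ at total cost $V$. Then $\|y_t\|\le V$ for all $t$. Over the $q^2$ rounds of the blocks, $\sum_t\|y_t-y_{t-1}\|\le V+q^2\cdot q^{-2}V=2V$.

In block $i$, take the point $y_{t-1}$ closest to $S_i$ and project it onto $S_i$. These projection distances sum to at most $V$. The projections form an online policy for (a) of cost at most $4V$. Hence $\mathbb EV\ge G_L/4$, while the expected optimal cost is at most $4$. ∎

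### A.5 Proof of Theorem 5.6: deterministic policies

**Upper bound.** After the epigraph lifting, let $a_t$ be the projection of $h_t(a_{t-1})$ onto $K_t$. Let $m_t$ and $m_t^*$ be the round costs of the policy and a comparator, and let $D_t=\|a_t-a_t^*\|$. The projection inequality and Condition 1 give
$$D_t^2+m_t^2\le(D_{t-1}+m_t^*)^2.$$
So $(D_t^2+\sum_{s\le t}m_s^2)^{1/2}$ grows by at most $m_t^*$ in round $t$. Cauchy–Schwarz gives $\sum m_t\le\sqrt T\sum m_t^*$. Undoing the lifting costs a factor $\sqrt2$.

**Lower bound.** Let $T\ge2$, $\eta=(T-1)^{-1/2}$, $a_0=0$ and $h_1=\mathrm{id}$. Every constraint is the hyperplane $\mathbb R^{d-1}\times\{0\}$.

Given the policy's action $(a,0)$ in round $t<T$, let $\bar a$ be the projection of $a$ onto the unit ball. For unit vectors $x\ne\bar a$, put $\lambda_t(x)=\eta^2/\|x-\bar a\|^2$, and define
$$h_{t+1}\big((1+\lambda_t(x))x,\,0\big)=(x,0),\qquad h_{t+1}(a,0)=(\bar a,\eta).$$
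On points of the first kind this map is the projection onto the ball, so it is non-expansive there. Moreover, $2\langle x,x-\bar a\rangle\ge\|x-\bar a\|^2$ and $\langle a-\bar a,x-\bar a\rangle\le0$. Writing $\lambda=\lambda_t(x)$,
$$\|(1+\lambda)x-a\|^2\ge\|x-\bar a\|^2+2\big\langle\lambda x-(a-\bar a),\,x-\bar a\big\rangle\ge\|x-\bar a\|^2+\eta^2.$$
So $h_{t+1}$ is non-expansive on its domain. Kirszbraun's theorem states that a non-expansive map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends non-expansively to all of $\mathbb R^d$. We take such an extension. Since the policy is deterministic, the whole instance can be fixed in advance. The policy pays at least $(T-1)\eta=\sqrt{T-1}$.

For a fixed unit vector $x$, a comparator can play $(1+\lambda_t(x))x$ in rounds $t<T$ and $x$ in round $T$. It pays $1+\sum_{t<T}\lambda_t(x)$. Draw $x$ uniformly. In dimension $d-1\ge4$, the function $b\mapsto\mathbb E\|x-b\|^{-2}$ is radial and superharmonic, so it is at most its value $1$ at the origin. Some $x$ therefore has cost at most $1+(T-1)\eta^2=2$. ∎

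### A.6 Proof of Lemma 5.7 and Theorem 5.8: affine regularizers

**The lemma.** The function $\psi$ is an increasing limit of Lipschitz convex functions, and each of these is a uniform limit of smooth convex functions. By bounded convergence we may assume that $\psi$ is smooth. The divergence theorem then gives $\mathrm{St}(\psi)=\mathbb E_B\nabla\psi$.

The inequality holds for orthogonal $A$, where both sides vanish. If it holds for two contractions and all $\psi$, it holds for their product by the triangle inequality. By the singular value decomposition and continuity, it suffices to treat $A_u=\exp(-u\,\mathbf e\mathbf e^\top)$, where $u\ge0$ and $\mathbf e$ is the first coordinate vector.

Let $\phi_u=\psi\circ A_u$, so that $\partial_u\phi_u=-\theta_1\partial_1\phi_u$. The divergence theorem gives
$$\partial_uM(\phi_u)=-\tfrac1d\,\mathbb E_B\,\partial_1^2\phi_u.$$
Rotation invariance of the ball gives $\mathbb E_B[\theta_1\partial_ig]=\mathbb E_B[\theta_i\partial_1g]$ for smooth $g$. Taking $g=\partial_1\phi_u$,
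$$\partial_u\mathrm{St}(\phi_u)=-\mathbb E_B\nabla(\theta_1\partial_1\phi_u)=-\mathbf e\mathbf e^\top\mathrm{St}(\phi_u)-\mathbb E_B[\theta\,\partial_1^2\phi_u].$$
Solving this linear equation,
$$\mathrm{St}(\phi_u)-A_u\mathrm{St}(\psi)=-\int_0^uA_{u-v}\,\mathbb E_B[\theta\,\partial_1^2\phi_v]\,dv.$$
Convexity gives $\partial_1^2\phi_v\ge0$. The right side thus has norm at most $\int_0^u\mathbb E_B\partial_1^2\phi_v\,dv=d\,(M(\psi)-M(\phi_u))$. ∎

**The theorem.** Let $h_t(a)=A_ta+b_t$, with convex constraints $K_t$. For $\|\theta\|\le1$ define
$$\psi_t(\theta)=\sup\Big\{\langle\theta,y_t\rangle-\sum_{s\le t}\|y_s-h_s(y_{s-1})\|\ :\ y_0=a_0,\ y_s\in K_s\Big\},$$
and play $a_t=\mathrm{St}(\psi_t)$. This formula also gives $a_0$ at $t=0$. Cauchy–Schwarz shows that
$$\psi_t(\theta)\le\tilde\psi_t(\theta):=\psi_{t-1}(A_t^\top\theta)+\langle\theta,b_t\rangle.$$
In particular, each $\psi_t$ is bounded, convex and lower semicontinuous.

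Restricting the supremum to $\|y_t\|\le n$ gives Lipschitz convex functions that increase to $\psi_t$. Their gradients lie in $K_t$, and so do their Steiner points. Since $K_t$ is closed, $a_t\in K_t$.

Because $\psi_t\le\tilde\psi_t$,
$$\|a_t-\mathrm{St}(\tilde\psi_t)\|\le d\,\big(M(\tilde\psi_t)-M(\psi_t)\big).$$
By Lemma 5.7,
$$\|\mathrm{St}(\tilde\psi_t)-h_t(a_{t-1})\|\le d\,\big(M(\psi_{t-1})-M(\tilde\psi_t)\big).$$
Add these inequalities and sum over $t$. Since $M(\psi_0)=0$, Jensen's inequality yields
$$\mathrm{cost}(a)\le-d\,M(\psi_T)\le-d\,\psi_T(0)=d\,\inf_{a^*}\mathrm{cost}(a^*).$$
The epigraph lifting gives the statement for convex losses. ∎
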